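\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\title{Reconstruction of Images without Symmetric Factors from Fourier Phase: Exact Measurement Numbers on Symmetric Convex Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call a signal admissible if its $z$-transform has no symmetric factor and its entries at the vertices of the prescribed support are non-zero. We ask how many fixed frequencies are needed for the Fourier phase to determine every admissible signal up to a positive factor. For complex images supported on a centrally symmetric convex lattice polygon with $d$ lattice points, $B$ of them on the boundary, the answer is exactly $4d-B-3$. For real $N_1\times N_2$ images with $N_1,N_2\ge2$ it is exactly $2N_1N_2-N_1-N_2$, and the lower bound persists for positive images arbitrarily close to a constant. Thus no choice of frequencies saves even one sample over the non-redundant part of Hayes's grid from 1982. The complex bound follows from an indefinite Fej\'er--Riesz theorem: every real trigonometric polynomial with spectrum in the difference body of such a polygon is a difference of two squared moduli of polynomials supported on the polygon. For complex signals on growing cubes of a fixed dimension $n\ge3$, generic frequencies have a threshold at $(4-o(1))d$, and arbitrary frequencies require at least $(3-o(1))d$ samples.
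\end{abstract}

\section{Introduction}\label{sec:intro}

The Fourier phase of a finitely supported signal usually determines it up to a positive factor. The basic exception is a signal whose $z$-transform has a symmetric factor, since such a factor can often be altered without affecting the phase. Hayes, Lim and Oppenheim \cite{HLO} showed that, away from this exception, $d-1$ phase samples determine a real sequence of length $d$. Hayes \cite{Hayes} treated arrays of size $N_1\times\cdots\times N_n$ by sampling on a grid of size $(2N_1-1)\times\cdots\times(2N_n-1)$. In one dimension the number of non-redundant samples equals the number of degrees of freedom. For a large image it is about twice that number.

Chen and Ng \cite{CN} studied the minimal measurement number for recovering $\mathbf{x}\in\C^d$ from $\sgn(\mathbf{Ax})$ with a general matrix $\mathbf A$. They proved that it is $2d-1$ for almost all signals, and that it lies between $2d$ and $4d-2$ for all signals when $d>1$. They also proved a selection theorem: a signal that is determined by $\mathbf A$ is already determined by at most $2d-1$ of its rows \cite[Theorem 6]{CN}. Hence about half of Hayes's samples are superfluous for each individual image.

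The selected rows depend on the image. In this paper we ask whether any saving is possible for all images without symmetric factors at once, if the frequencies may be placed anywhere. Lower bounds for the recovery of all of $\C^d$ do not answer this question, because the signals that they produce may have symmetric factors. The best previous lower bound known to us is the number $2d-1$ from \cite{CN}. With the term \emph{admissible} defined in Section \ref{sec:prelim}, our results are as follows.
\begin{itemize}
\item On a centrally symmetric convex lattice polygon with $d$ lattice points and $B$ boundary points, recovering all admissible complex images takes exactly $4d-B-3$ frequencies. We also characterize the sets of frequencies that work (Theorem \ref{thm:complex}). For a rectangle the number is $(2N_1-1)(2N_2-1)$.
\item The lower bound rests on a decomposition $f=|F_1|^2-|F_2|^2$, with $F_1,F_2$ supported on the polygon, of every real trigonometric polynomial $f$ with spectrum in its difference body (Theorem \ref{thm:FR}).
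\item For admissible real $N_1\times N_2$ images the number is exactly $2N_1N_2-N_1-N_2$. With fewer frequencies, ambiguities occur even among nearly constant positive images (Theorem \ref{thm:real}).
\item For admissible complex signals on boxes of dimension at least three, $4d-6$ generic frequencies suffice. On growing cubes of fixed dimension the constant $4$ is sharp for generic frequencies. For arbitrary frequencies we prove only the constant $3$ (Theorem \ref{thm:high}).
\end{itemize}

Section \ref{sec:unique} gives the uniqueness conditions. Section \ref{sec:complex} treats complex images, and Section \ref{sec:ext} states the results for real images and higher dimensions. Earlier work is discussed in Section \ref{sec:compare}, and open questions in Section \ref{sec:end}. The proofs for Section \ref{sec:ext} are in the appendices.

\subsection{Preliminaries and notations}\label{sec:prelim}

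We put $\ii=\sqrt{-1}$, $\sgn(a)=a/|a|$ for $a\ne0$, and $\sgn(0)=0$.

A convex polytope $Q\subset\R^n$, possibly of lower dimension, is \emph{centered} if $Q=-Q$ and its vertices lie in a single coset of $\Z^n$. Let $\Lambda(Q)$ be the set of points of that coset in $Q$. Let $\cL(Q)$ be the complex span of the functions $\omega\mapsto e^{-\ii\langle k,\omega\rangle}$ on $\R^n$ with $k\in\Lambda(Q)$, and let $\cR(Q)$ consist of its real-valued elements. Minkowski sums of centered polytopes are centered, and
\[
\cL(Q)=\cR(Q)\oplus\ii\cR(Q),\qquad \dim\cR(Q)=|\Lambda(Q)|,\qquad \cL(Q)\cL(Q')\subset\cL(Q+Q').
\]
Every $X\in\cL(Q)$, and also its complex conjugate $\overline X\in\cL(Q)$, is an exponential times a Laurent polynomial in $z_j=e^{\ii\omega_j}$. The words \emph{factor} and \emph{coprime} refer to the non-unit divisors of this Laurent polynomial in $\C[z_1^{\pm1},\dots,z_n^{\pm1}]$.

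Our signals live on the lattice points of a centrally symmetric convex lattice polytope. Moving its center to the origin gives a centered polytope $P$, and multiplies all Fourier transforms by the same known unimodular function. We therefore identify a signal $\mathbf x\in\C^{\Lambda(P)}$ with
\[
X(\omega)=\sum_{k\in\Lambda(P)}x_ke^{-\ii\langle k,\omega\rangle}\in\cL(P),\qquad d=|\Lambda(P)|\ge2 .
\]
A \emph{real signal} is one with real coefficients $x_k$.

\begin{defn}
A signal $X\in\cL(P)$ is \emph{admissible} if $x_k\neq0$ at every vertex $k$ of $P$, and $X,\overline X$ are coprime. A finite set $\Omega\subset\R^n$ is \emph{universal} if, for every admissible $X$ and every $Y\in\cL(P)$,
\[
\sgn X(\omega)=\sgn Y(\omega)\ \text{ for all }\omega\in\Omega\quad\Longrightarrow\quad Y=\lambda X\ \text{ for some }\lambda>0 .
\]
It is \emph{real-universal} if this holds whenever $X$ and $Y$ are real signals. The least sizes of such sets are denoted by $\mathbf m(P)$ and $\mathbf m_\R(P)$.
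\end{defn}

Coprimality is Hayes's condition that there be no symmetric factor. The vertex condition fixes the support, as the condition $x_1\ne0$ does in \cite[Condition 1]{CN}. In the notation of \cite{CN}, $\Omega$ is universal when $\mathcal W_{\mathbf A}$ contains all admissible signals, where $\mathbf A$ is the Fourier matrix with frequencies $\Omega$.

In one variable $\theta$, we write $\cR_p$ and $\cL_p$ for the spaces attached to $[-p/2,p/2]$. They are the spaces of real and complex binary forms of degree $p$ in $(\cos\frac\theta2,\sin\frac\theta2)$. Two forms have \emph{no common root} if they have no common zero in $\C^2\setminus\{0\}$, which is an open condition. If $a,b\in\cR_p$ have no common root and $l\ge p$, then
\begin{equation}\label{eq:sylv}
\cR_l^2\to\cR_{p+l},\quad (c,g)\mapsto ag-bc,\quad\text{is onto, with kernel }\{(sa,sb):s\in\cR_{l-p}\}.
\end{equation}
Unique factorization gives the kernel, and a dimension count then gives surjectivity.

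We use the standard properties of the Brouwer degree: excision, homotopy invariance and the formula for Cartesian products \cite[Chapter 1]{Deimling}.

\section{Uniqueness conditions}\label{sec:unique}

For complex-valued functions $X,Y$ put
\[
X\wedge Y=\Im(\overline XY).
\]
This product is alternating, and it is bilinear over real-valued functions. It maps $\cL(P)^2$ into $\cR(2P)$, and it vanishes wherever $X$ and $Y$ have the same phase. The following lemma adapts the linearization used in \cite{Hayes,CN} to universal sets.

\begin{lem}\label{lem:unique}
Let $\Omega$ be finite.
\begin{enumerate}
\item[(a)] If $X$ is admissible, $Y\in\cL(P)$ and $X\wedge Y\equiv0$, then $Y\in\R X$.
\item[(b)] If no non-zero function $X\wedge Y$ with $X,Y\in\cL(P)$ vanishes on $\Omega$, then $\Omega$ is universal. If this hypothesis holds for real signals, then $\Omega$ is real-universal.
\item[(c)] Let $X,Y\in\cL(P)$, and suppose that $f=X\wedge Y$ is non-zero and vanishes on $\Omega$. Assume that the vertex coefficients of $X$ are non-zero and that $X,\overline X,Y,\overline Y$ have no common factor; both assumptions hold if $X$ is admissible. Then, for some $\delta_0>0$, the signals $X+\delta Y$ with $0<\delta<\delta_0$ are admissible, have the same phases on $\Omega$, and are pairwise linearly independent over $\R$.
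\end{enumerate}
\end{lem}

\begin{proof}
(a) From $\overline XY=X\overline Y$ and coprimality we get $Y=\lambda X$ for a Laurent polynomial $\lambda$. Newton polytopes add under multiplication, and that of $X$ is all of $P$. Hence $\lambda$ is constant. It is real because $|X|^2\Im\lambda\equiv0$.

(b) Let $X$ be admissible, and let $Y$ have the same phases on $\Omega$. The hypothesis and (a) give $Y=\lambda X$ with $\lambda\in\R$. If $X$ vanished on all of $\Omega$, the same argument would make every signal (every real signal, in the real case) a real multiple of $X$, which contradicts $d\ge2$. So $X(\omega)\ne0$ for some $\omega\in\Omega$, and $\lambda>0$.

(c) Put $X_\delta=X+\delta Y$. At each $\omega\in\Omega$, either $X(\omega)=0$ or $Y(\omega)\in\R X(\omega)$. In both cases $\sgn X_\delta(\omega)$ is constant for small $\delta>0$. Independence follows from $X_\delta\wedge X_{\delta'}=(\delta'-\delta)f$.

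A common factor of $X_\delta$ and $\overline{X_\delta}$ divides $X_\delta\wedge Y=f$. Each irreducible factor of $f$ occurs in this way for at most one $\delta$, since otherwise it would divide $X,\overline X,Y$ and $\overline Y$. Hence $X_\delta$ is admissible for all small $\delta>0$.
\end{proof}

\section{Reconstruction of all admissible images}\label{sec:complex}

In this section $P\subset\R^2$ is a centered polygon with non-empty interior, and $B$ is the number of points of $\Lambda(P)$ on its boundary.

\begin{theorem}\label{thm:complex}
A finite set $\Omega$ is universal if and only if the matrix $\big[e^{\ii\langle k,\omega\rangle}\big]_{\omega\in\Omega,\,k\in\Lambda(2P)}$ has full column rank. When the rank condition fails, two admissible signals that are not positive multiples of each other have the same phases on $\Omega$. Consequently
\[
\mathbf m(P)=4d-B-3 .
\]
For an $N_1\times N_2$ array with $N_1,N_2\ge2$, this equals $(2N_1-1)(2N_2-1)$.
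\end{theorem}

The rank condition says that no non-zero element of $\cR(2P)$ vanishes on $\Omega$. It is necessary because every such element comes from a pair of signals.

\begin{theorem}\label{thm:FR}
Every non-zero $f\in\cR(2P)$ equals $X\wedge Y$ for some $X,Y\in\cL(P)$ with $X$ admissible. In particular $f=|F_1|^2-|F_2|^2$, where $F_1=(X-\ii Y)/2$ and $F_2=(X+\ii Y)/2$ belong to $\cL(P)$.
\end{theorem}

The proof starts from $f=1\wedge\ii f$, in which the second entry carries the whole spectrum. We move half of that spectrum to the first entry, one segment at a time, by means of the identity
\begin{equation}\label{eq:move}
(\ell X+\eps X_1)\wedge(\eps^{-1}TX+G_1)=X\wedge(\ell G_1-TX_1)+\eps\,X_1\wedge G_1 ,
\end{equation}
valid for real-valued $\ell,T$ and $\eps>0$. To absorb the last term, we need solutions that survive small perturbations. Since $f$ is arbitrary and may have multiple factors, we use degree theory for this purpose.

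\begin{defn}\label{def:stable}
Let $\Phi$ be a continuous map from an open subset $\mathcal O$ of a Euclidean space to a real vector space $\mathcal V$ of finite dimension. The equation $\Phi=f$ is \emph{stably solvable} in $\mathcal O$ if there are an integer $\nu\ge0$, a bounded open set $U\subset\R^{\dim\mathcal V+\nu}$, and continuous maps $\psi:\overline U\to\mathcal O$ and $E:\overline U\to\R^\nu$, such that $(\Phi\circ\psi-f,E)$ has no zero on $\partial U$ and has non-zero degree at $0$.
\end{defn}

A stably solvable equation has a solution, and so does every perturbation of it that is sufficiently small on $\overline U$. The auxiliary equations $E=0$ will record the choices made in the earlier steps of the induction.

We prepare two lemmas. The first is a standard degree computation.

\begin{lem}\label{lem:factor}
Let $p,q\ge0$ with $q$ even, and let $\varphi$ be a non-zero real binary form of degree $p+q$. The equation $th=\varphi$, in real binary forms $t,h$ of degrees $p,q$, is stably solvable with $\nu=0$.
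\end{lem}

\begin{proof}
This is clear if $pq=0$, so let $p,q>0$. After a real linear change of variables and dehomogenization, $\varphi$ is a polynomial of degree exactly $p+q$. Call its leading coefficient $\kappa$.

Multiplication of monic polynomials is a map $\mu:\R^p\times\R^q\to\R^{p+q}$. It is proper, because a bound on the product bounds all roots. Its Jacobian determinant is the resultant $\prod_{h(\zeta)=0}t(\zeta)$, up to a sign that depends only on $p$ and $q$.

Take a monic real polynomial of degree $p+q$ with simple roots, at most one of them real. It has a preimage under $\mu$. In every preimage, $h$ has only non-real roots because $q$ is even. These roots come in conjugate pairs, so the resultant is positive. Thus $\mu$ has non-zero degree, and $\mu-\varphi/\kappa$ has non-zero degree on a large ball.

Now let $\lambda$ range over a short interval around $\kappa$, and use the pairs $(\lambda t,h)$. Their product is $\mathrm{id}\times\mu$ followed by $(\lambda,g)\mapsto\lambda g$. The latter map is a diffeomorphism onto an open set, so the degree remains non-zero.
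\end{proof}

Let $e\in\Z^2$ be primitive and $\sigma\in\R$, and put
\[
I=[-e/2,e/2],\qquad \ell(\omega)=\sin\tfrac12\big(\langle e,\omega\rangle-\sigma\big)\in\cR(I).
\]
The function $\ell$ is irreducible, and its zero set modulo $2\pi\Z^2$ is a circle. Choose lattice coordinates in which $e=(1,0)$. Let $w(Q)$ be the width of $Q$ in the second coordinate, and define the restriction $(\rho X)(\theta)=X(\sigma,\theta)$. It maps $\cL(Q)$ into $\cL_{w(Q)}$ and respects products and conjugation. Widths add under Minkowski sums, and $w(I)=0$.

\begin{lem}\label{lem:restrict}
For every centered $Q\subset\R^2$, the map $\rho:\cL(Q+I)\to\cL_{w(Q)}$ is onto and has kernel $\ell\,\cL(Q)$. The same holds with $\cR$ in place of $\cL$.
\end{lem}

\begin{proof}
Put $w=w(Q)$. Each of the $w+1$ rows $k_2=-w/2,\dots,w/2$ meets $Q$ in a non-empty interval. Passing to $Q+I$ extends this interval by $1/2$ at both ends and shifts the coset by $1/2$. So each row contains exactly one more point of $\Lambda(Q+I)$ than of $\Lambda(Q)$.

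In particular no row of $\Lambda(Q+I)$ is empty, and $\rho$ is onto. Its kernel then has dimension $|\Lambda(Q)|$ and contains $\ell\cL(Q)$, so the two are equal. Taking real parts gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:FR}]
A centrally symmetric polygon is a Minkowski sum of segments, one for each pair of opposite edges. Splitting these into primitive segments, we write
\[
P=I_1+\dots+I_r,\qquad I_j=[-e_j/2,e_j/2].
\]
We choose $\sigma_1,\dots,\sigma_r$ in turn, and denote the associated functions and restrictions by $\ell_j,\rho_j$. We require that
\begin{enumerate}
\item[(i)] $\ell_j$ does not divide $f\ell_1\cdots\ell_{j-1}$;
\item[(ii)] $\ell_i,\ell_j$ and $f$ have no common real zero for $i<j$.
\end{enumerate}
By (i) and Lemma \ref{lem:restrict}, $\rho_if\ne0$ for each earlier index $i$, so $f$ has finitely many zeros on each earlier circle. Hence only finitely many values of $\sigma_j$ modulo $2\pi$ are excluded.

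Put $\Pi_k=\ell_1\cdots\ell_k$, with $\Pi_0=1$. For $i<k$, the form $\rho_k\ell_i$ has degree $|\det(e_i,e_k)|$. It is either a non-zero constant or a sine function all of whose roots are real. By (ii),
\begin{equation}\label{eq:noroot}
\rho_k\Pi_{k-1}\text{ and }\rho_kf\text{ have no common root.}
\end{equation}
Let $Q_k=I_1+\dots+I_k$ and $R_k=I_{k+1}+\dots+I_r$, where empty sums are $\{0\}$. We prove the following by induction on $k=0,\dots,r$.

\medskip\noindent
\emph{Claim.} For every open neighborhood $\cN$ of $\Pi_k$ in $\cL(Q_k)$, the equation $X\wedge G=f$, with values in $\cR(2P)$, is stably solvable in $\cN\times\cL(Q_k+2R_k)$.

\medskip
For $k=0$, take $X=1$ and $G=\ii g$, with $g$ ranging over a ball around $f$ in $\cR(2P)$.

Assume the claim for $k-1$, and let $\cN'$ be an open neighborhood of $\Pi_k$. Abbreviate
\[
Q=Q_{k-1},\quad I=I_k,\quad R=R_k,\quad \ell=\ell_k,\quad\rho=\rho_k,\quad p=w(Q),\quad q=w(R),
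\]
and put $\varphi=\rho f\in\cR_{2p+2q}\setminus\{0\}$.

\medskip\noindent
\emph{Step 1: right inverses.}
By \eqref{eq:noroot}, there is a neighborhood $\cN$ of $\Pi_{k-1}$ such that $\ell\cN\subset\cN'$ and $\rho X,\varphi$ have no common root for $X\in\cN$. The induction hypothesis supplies $U$, $E$ and a continuous family
\[
X=X(u)\in\cN,\qquad G=G(u)\in\cL(Q+2I+2R),\qquad u\in\overline U .
\]
At a zero of $(X\wedge G-f,E)$ we have $\rho X\wedge\rho G=\varphi$. There the real and imaginary parts of $\rho X$ have no common root, since such a root would be a root of both $\rho X$ and $\varphi$. By excision we may shrink $U$ so that they have no common root for any $u\in\overline U$.

Lemma \ref{lem:restrict} and \eqref{eq:sylv} now show that the real-linear maps
\begin{align*}
\cL(Q+2I+2R)&\to\cR_{2p+2q}, & H&\mapsto\rho(X\wedge H),\\
\cL(Q+I)&\to\cR_{2p}, & H&\mapsto\rho(H\wedge X)
\end{align*}
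are onto. Let $J_u$ and $K_u$, respectively, be right inverses that depend continuously on $u$, such as the Moore--Penrose inverses. Also fix linear right inverses of $\rho$,
\[
C:\cR_{2q}\to\cR(I+2R),\qquad C':\cR_{2q}\to\cR(2I+2R).
\]

\medskip\noindent
\emph{Step 2: moving the segment $I$.}
Lemma \ref{lem:factor} gives a bounded open set $W$ and a continuous family $t=t(v)\in\cR_{2q}$, $h=h(v)\in\cR_{2p}$, $v\in\overline W$, such that $th-\varphi$ has non-zero degree on $W$. On $\overline U\times\overline W$ define
\begin{gather*}
\alpha=X\wedge G-f,\qquad \beta=th-\varphi,\qquad \gamma=\beta-\rho\alpha,\\
T=Ct,\qquad X_1=K_uh,\qquad \widetilde G=G+J_u\gamma .
\end{gather*}
Then $\rho(X\wedge\widetilde G)=th$ and $\rho(X\wedge TX_1)=-th$. By the description of the kernel in \eqref{eq:sylv}, there is a unique $s\in\cR_{2q}$ with $\rho(\widetilde G+TX_1)=s\,\rho X$. By Lemma \ref{lem:restrict}, there is then a unique $G_1\in\cL(Q+I+2R)$ with
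\[
\widetilde G+TX_1-(C's)X=\ell G_1 .
\]
Both $s$ and $G_1$ are continuous in $(u,v)$, because they solve injective linear systems with continuous coefficients. For $\eps>0$ set
\[
X'=\ell X+\eps X_1\in\cL(Q_k),\qquad G'=\eps^{-1}TX+G_1\in\cL(Q_k+2R_k).
\]
Since $C's$ is real-valued, $X\wedge(C's)X=0$. Thus \eqref{eq:move} gives
\begin{equation}\label{eq:error}
X'\wedge G'-f=\alpha+X\wedge J_u\gamma+\eps\,X_1\wedge G_1 .
\end{equation}

\medskip\noindent
\emph{Step 3: the degree.}
The pair $(\alpha,E)$ depends only on $u$, and $\beta$ depends only on $v$. Hence $(\alpha,\beta,E)$ has non-zero degree on $U\times W$. For $0\le\lambda\le1$, put $\gamma_\lambda=\beta-\lambda\rho\alpha$ and consider
\[
\big(\alpha+\lambda X\wedge J_u\gamma_\lambda,\ \gamma_\lambda,\ E\big).
\]
For every $\lambda$, this map vanishes exactly where $\alpha$, $\beta$ and $E$ all vanish. Its degree at $\lambda=1$ is therefore non-zero.

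By \eqref{eq:error} and compactness, $(X'\wedge G'-f,\gamma,E)$ has no boundary zero and has the same degree when $\eps$ is small. For small $\eps$ we also have $X'\in\cN'$ throughout $\overline U\times\overline W$. This proves the claim for $k$, with auxiliary equations $(\gamma,E)=0$.

\medskip
Finally take $k=r$. Let $\cN$ be the set of $X\in\cL(P)$ that have non-zero vertex coefficients and are coprime to $f$. It is open, being the complement of finitely many linear subspaces. It contains $\Pi_r$, by (i) and because the Newton polygon of $\Pi_r$ is $P$. The claim gives $X\in\cN$ and $Y\in\cL(P)$ with $X\wedge Y=f$. A common factor of $X$ and $\overline X$ would divide $f$, so $X$ is admissible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complex}]
If no non-zero $f\in\cR(2P)$ vanishes on $\Omega$, then $\Omega$ is universal by Lemma \ref{lem:unique}(b). If some non-zero $f$ does vanish on $\Omega$, then Theorem \ref{thm:FR} and Lemma \ref{lem:unique}(c) give the two required signals.

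Point evaluations span the dual of $\cR(2P)$, so $\mathbf m(P)=\dim\cR(2P)=|\Lambda(2P)|$. If $P$ has area $A$, Pick's theorem gives $d=A+B/2+1$ and $|\Lambda(2P)|=4A+B+1=4d-B-3$.
\end{proof}

\begin{rem}
Theorem \ref{thm:FR} also applies to magnitudes. The samples $|X(\omega)|$, $\omega\in\Omega$, determine the function $|X|$ for every $X\in\cL(P)$ if and only if $\Omega$ satisfies the rank condition of Theorem \ref{thm:complex}. Thus exactly $4d-B-3$ Fourier magnitudes are needed to determine the autocorrelation of every complex image on $P$.
\end{rem}

\section{Real-valued images and higher dimensions}\label{sec:ext}

From now on $P=\prod_{j=1}^n[-n_j/2,n_j/2]$ is a box, where $n_j=N_j-1\ge1$. Thus $d=N_1\cdots N_n$.

\subsection{Real-valued images}

For real signals $X,Y$, the function $X\wedge Y$ is odd in $\omega$. This halves the count, and no other saving is possible.

\begin{theorem}\label{thm:real}
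Let $n=2$. A finite set $\Omega$ is real-universal if and only if no non-zero odd element of $\cR(2P)$ vanishes on it. Consequently
\[
\mathbf m_\R(P)=2N_1N_2-N_1-N_2 .
\]
If $\Omega$ is not real-universal, then for every $\eta>0$ there are two admissible real images, with all entries in $(1-\eta,1+\eta)$, that have the same phases on $\Omega$ and are not proportional.
\end{theorem}

The number $\mathbf m_\R(P)$ is the size of Hayes's grid after the origin and one point of each pair $\pm\omega$ are removed. Theorem \ref{thm:real} needs a separate proof, given in Appendix \ref{app:real}, because the functions $\ell_j$ used above have complex coefficients.

\subsection{Higher dimensions}

We regard an $m$-tuple of frequencies as a point of the real algebraic variety $(S^1)^{nm}$. A property is \emph{generic} if it holds outside a proper algebraic subset.

\begin{theorem}\label{thm:high}
Let $n\ge3$, and consider complex signals.
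\begin{enumerate}
\item[(a)] If $m\ge4d-6$, a generic set of $m$ frequencies is universal.
\item[(b)] Divide the axes into two non-empty groups, and let $d_1,d_2$ be the products of the $N_j$ over these groups. If $m<(2d_1-1)(2d_2-1)$, a generic set of $m$ frequencies is not universal.
\item[(c)] Every universal set has at least $3d-\sum_jn_j-2^{n-1}-1$ elements.
\end{enumerate}
\end{theorem}

For an $N\times N\times N$ array, generic frequencies thus pass from failure to success at $4d-O(d^{2/3})$, whereas Hayes's grid has about $8d$ points. The proof is in Appendix \ref{app:high}.

\section{Comparison with previous works}\label{sec:compare}

\subsection{Measurement numbers}

For rectangles, the upper bounds in Theorems \ref{thm:complex} and \ref{thm:real} are essentially those of Hayes \cite{Hayes}. Our contribution is the matching lower bounds for arbitrary frequencies. In one dimension, Lemma \ref{lem:unique}(b) and \cite[Theorem 5]{CN} give $\mathbf m(P)=2d-1$, so all admissible signals cost no more than almost all signals. For large square images they cost asymptotically twice as much. In particular, the selection theorem of \cite{CN} has no uniform version for complex images: no point can be deleted from the $(2N_1-1)\times(2N_2-1)$ grid.

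For general matrices, Bandeira, Cahill, Mixon and Nelson \cite{BCMN} related injectivity of phase retrieval to injectivity of phases modulo $\pi$. Heinosaari, Mazzarella and Wolf \cite{HMW} proved by topological methods that phase retrieval of all of $\C^d$ needs $4d-O(\log d)$ measurements. See \cite{HK,Xu} for recent exact values in phase retrieval. The bound of \cite{HMW} cannot carry over to admissible signals, as both $2d-1$ and the number $4d-4\sqrt d+1$ for square images are smaller than it for large $d$.

The count $4d-6$ in Theorem \ref{thm:high}(a) was used by Evans and Lai \cite{EL} for conjugate phase retrieval with generic real frames. We check that it applies to generic frequencies. In part (c), the idea of choosing a signal that annihilates as many measurements as possible is taken from the $3d$ bound of Gao, Sun, Wang and Xu \cite{GSWX} for affine phase retrieval. The additional task here is to keep that signal admissible.

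\subsection{Decompositions of polynomials}

The Fej\'er--Riesz theorem writes a non-negative trigonometric polynomial in one variable as one squared modulus. In two variables such a factorization exists only under special conditions; see Geronimo and Woerdeman \cite{GW}. Theorem \ref{thm:FR} shows that, on centrally symmetric polygons, a difference of two squared moduli always suffices, with no increase of degree.

In terms of real and imaginary parts, Theorem \ref{thm:FR} writes $f$ as a $2\times2$ determinant. Over $\C$, Carlini, Chiantini and Geramita \cite{CCG} studied representations of ternary forms as sums of two products. Fr\"oberg, Ottaviani and Shapiro \cite{FOS} showed that a general complex ternary form of even degree is a sum of four squares. Both papers compute tangent spaces by Terracini's lemma, and \eqref{eq:move} is a first-order expansion of the same kind. A dense set of complex decompositions would not suffice for our lower bounds. We need real entries, and a sampling set can force a single, highly singular $f$.

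\section{Concluding remarks}\label{sec:end}

We determined the minimal number of Fourier phases for admissible complex images on centrally symmetric convex polygons, and for admissible real images on rectangles. Two questions remain open. First, for cubes of dimension at least three we have not determined $\mathbf m(P)$ asymptotically. Theorem \ref{thm:high} leaves room for special frequency sets of size between about $3d$ and $4d$. Second, we do not know $\mathbf m_\R(P)$ for general centrally symmetric polygons, where the parity restriction in Lemma \ref{lem:factor} becomes an obstacle.

\appendix

\section{Proofs: real-valued images}\label{app:real}

Write $\cR_{p,q}=\cR_p\otimes\cR_q$, with variables $\omega_1,\omega_2$. Superscripts $+$ and $-$ denote the even and odd parts under $\omega\mapsto-\omega$. The real signals of size $(p+1)\times(q+1)$ form the space
\[
\mathcal S_{p,q}=\cR^+_{p,q}\oplus\ii\cR^-_{p,q}.
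\]
In one variable, $\cR^+_{2l}$ is the space of real binary forms of degree $l$ in $(\cos^2\frac\theta2,\sin^2\frac\theta2)$, and $\cR^-_{2l}=\sin\theta\cdot\cR^+_{2l-2}$ for $l\ge1$.

\begin{pro}\label{pro:real}
Every non-zero $f\in\cR^-_{2n_1,2n_2}$ equals $X\wedge Y$ with $X,Y\in\mathcal S_{n_1,n_2}$, where $X$ is admissible and arbitrarily close to the all-ones image.
\end{pro}

\begin{proof}
If one of $n_1,n_2$ is even, assume that it is $n_1$ and put $j=0$. If both are odd, put $j=1$. In both cases $n_1-j$ is even.

The all-ones image factors as $s_*(\omega_1)Z_*$. Here $Z_*\in\cR^+_{j,n_2}$ is the all-ones image of size $(j+1)\times N_2$. The factor $s_*\in\cR^+_{n_1-j}$ has coefficients $(1,1,\dots,1)$ if $j=0$, and $(1,0,1,\dots,0,1)$ if $j=1$.

Since $\cR^+_{n_1-j}$ contains the constants, it has non-zero elements $s$ that are coprime to $f$ and arbitrarily close to $s_*$. Fix one, and choose $t\in\cR^+_{n_1-j}$ having no common root with $s$. A generic combination of $\cos^{n_1-j}\frac{\omega_1}2$ and $\sin^{n_1-j}\frac{\omega_1}2$ will do.

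\medskip\noindent
\emph{Step 1.} We find $Z_0\in\mathcal S_{j,n_2}$, coprime to $f$ and arbitrarily close to $Z_*$, with the following property. The equation
\begin{equation}\label{eq:half}
Z\wedge G=f,\qquad Z\in\mathcal S_{j,n_2},\quad G\in\mathcal S_{2n_1-j,n_2},
\end{equation}
with values in $\cR^-_{2n_1,2n_2}$, is stably solvable with $Z$ in any prescribed neighborhood of $Z_0$.

\medskip\noindent
\emph{Case 1: $j=0$.} A generic $Z_0\in\mathcal S_{0,n_2}$ is coprime to $f$, and its real and imaginary parts have no common root. Indeed, both conditions are Zariski open, and $e^{\ii n_2\omega_2/2}$ satisfies them. Apply \eqref{eq:sylv} in the variable $\omega_2$ and separate parities. This shows that the linear map $G\mapsto Z_0\wedge G$ is onto $\cR^-_{2n_1,2n_2}$. A linear right inverse, restricted to a ball around $f$, gives stable solvability with $Z=Z_0$.

\medskip\noindent
\emph{Case 2: $j=1$.} We take $Z_0$ to be a generic element
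\[
a=a_0(\omega_2)\cos\tfrac{\omega_1}2+a_1(\omega_2)\sin\tfrac{\omega_1}2,\qquad a_0\in\cR^+_{n_2},\quad a_1\in\cR^-_{n_2},
\]
of $\cR^+_{1,n_2}$ near $Z_*$. It is coprime to $f$, because this space contains the coprime functions $\cos\frac12(\omega_1\pm\omega_2)$. The forms $a_0,a_1$ have no common root, because this holds for $a=\cos\frac12(\omega_1-n_2\omega_2)$.

View an element of $\cR_{k,l}$ as a form of degree $k$ in $(\cos\frac{\omega_1}2,\sin\frac{\omega_1}2)$, and substitute $(a_1,-a_0)$ for these variables. This defines linear maps $\rho:\cR_{k,l}\to\cR_{kn_2+l}$ that respect products, annihilate $a$, and multiply parity by $(-1)^k$. For $l\ge n_2$ they are onto, by $k$ applications of \eqref{eq:sylv}. On $\cR_{2n_1,2n_2}$ the kernel therefore has dimension $2n_1(n_2+1)$, so it equals $a\cR_{2n_1-1,n_2}$. In particular $\rho f\ne0$.

Separating parities, we obtain surjections
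\[
\cR^-_{1,n_2}\to\cR^+_{2n_2},\qquad
\cR^+_{2n_1-1,n_2}\to\cR^-_{2n_1n_2},\qquad
\cR^-_{2n_1,2n_2}\to\cR^-_{2n_1n_2+2n_2}.
\]
The last one has kernel $\mathcal K=a\cR^-_{2n_1-1,n_2}$. Fix a linear projection $\pi$ of $\cR^-_{2n_1,2n_2}$ onto $\mathcal K$.

Consider the problem of factoring $-\rho f$ as an element of $\cR^+_{2n_2}$ times an element of $\cR^-_{2n_1n_2}$. After division by $\sin\omega_2$, it asks for binary forms of degrees $n_2$ and $n_1n_2-1$. The second degree is even, so Lemma \ref{lem:factor} applies. Lift its family by linear right inverses of $\rho$. We obtain continuous families $b(v)\in\cR^-_{1,n_2}$ and $c(v)\in\cR^+_{2n_1-1,n_2}$, $v\in\overline W$, such that $-\rho b\,\rho c-\rho f$ has non-zero degree on $W$.

For $\xi$ in the closed unit ball of $\mathcal K$, define $g\in\cR^-_{2n_1-1,n_2}$ by $ag=\pi(f+bc)+\xi$. For $\kappa>0$ put
\[
Z=a+\ii\kappa b,\qquad G=\kappa^{-1}c+\ii g .
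\]
Then $Z\wedge G-f=ag-bc-f$. In the coordinates $(\rho,\pi)$ on $\cR^-_{2n_1,2n_2}$, this equals $(-\rho b\,\rho c-\rho f,\ \xi)$, which has non-zero degree in $(v,\xi)$. As $\kappa\to0$, $Z$ tends to $Z_0$ uniformly. This completes Step 1.

\medskip\noindent
\emph{Step 2.} By \eqref{eq:sylv} in the variable $\omega_1$, and because $s,t$ are even, every $G\in\mathcal S_{2n_1-j,n_2}$ can be written as $sG_1-tX_1$, with $X_1,G_1\in\mathcal S_{n_1,n_2}$ depending linearly on $G$. On the family from Step 1, put
\[
X=sZ+\eps X_1,\qquad Y=\eps^{-1}tZ+G_1 .
\]
These lie in $\mathcal S_{n_1,n_2}$, and \eqref{eq:move} gives $X\wedge Y=Z\wedge G+\eps X_1\wedge G_1$. By stable solvability of \eqref{eq:half}, for each small $\eps>0$ some member of the family satisfies $X\wedge Y=f$.

The resulting $X$ can be made arbitrarily close to $sZ_0$, which is coprime to $f$ and as close as we wish to the all-ones image. Hence $X$ is coprime to $f$ and has non-zero vertex coefficients. It is therefore admissible, as at the end of the proof of Theorem \ref{thm:FR}.
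\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:real}]
Sufficiency follows from Lemma \ref{lem:unique}(b), since $X\wedge Y$ is odd for real signals. Necessity and the last assertion follow from Proposition \ref{pro:real} and Lemma \ref{lem:unique}(c), with two small values of $\delta$. Finally,
\[
\dim\cR^-_{2n_1,2n_2}=\tfrac12\big((2N_1-1)(2N_2-1)-1\big)=2N_1N_2-N_1-N_2 .\qedhere
\]
\end{proof}

\section{Proofs: higher dimensions}\label{app:high}

Every box carries an admissible signal, for instance the centered version of $\prod_j(2+z_j)^{n_j}$.

We may view the elements of $\cL(P)$ as multihomogeneous forms of multidegree $(n_1,\dots,n_n)$, treating the $2n$ functions $e^{\pm\ii\omega_j/2}$ as independent variables. The irreducible factors of such a form correspond to those of the Laurent polynomial, together with possibly some of the variables. No variable divides a form whose vertex coefficients are all non-zero. The tuples of forms having a common factor make up a closed set, as one sees by normalizing the factor and passing to a convergent subsequence.

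\begin{proof}[Proof of Theorem \ref{thm:high}]
(a) We have $(a+\ii b)\wedge(c+\ii g)=ag-bc$ for $a,b,c,g\in\cR(P)$. Hence the semialgebraic cone of all functions $X\wedge Y$ lies in a linear image of the real symmetric $d\times d$ matrices of rank at most four. Those matrices form a set of dimension $4d-6$. So the elements $f$ of the cone with norm one form a set of dimension at most $4d-7$.

Each such $f$ has a zero set of dimension at most $n-1$ in $(S^1)^n$. The $m$-tuples on which some such $f$ vanishes therefore form a semialgebraic set of dimension at most $4d-7+m(n-1)$. This is less than $mn$ when $m\ge4d-6$. Now apply Lemma \ref{lem:unique}(b).

\medskip
(b) Write $P=P_1\times P_2$ according to the two groups of axes. Choose admissible signals $s+\ii t\in\cL(P_1)$ and $Z\in\cL(P_2)$, where $s,t$ are real-valued. After multiplying $s+\ii t$ by a generic unimodular constant, we may assume that $s$ has non-zero vertex coefficients.

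The map $(X,Y)\mapsto X\wedge Y$ vanishes at $(sZ,tZ)$. Its derivative there is
\[
(\dot X,\dot Y)\mapsto Z\wedge(s\dot Y-t\dot X).
\]
The image of the derivative is $\cU=\cU_1\otimes\cU_2$, where $\cU_1=(s+\ii t)\wedge\cL(P_1)$ and $\cU_2=Z\wedge\cL(P_2)$. By Lemma \ref{lem:unique}(a), $\dim\cU=(2d_1-1)(2d_2-1)>m$.

For generic $\Omega$, the $m$ point evaluations are independent on $\cU$. They remain independent when a suitable further point $\omega_0$ is added. By the submersion theorem, there are pairs $(X,Y)$ arbitrarily close to $(sZ,tZ)$ such that $X\wedge Y$ vanishes on $\Omega$ but not at $\omega_0$.

The forms $sZ,s\overline Z,tZ,t\overline Z$ have no common factor, and $sZ$ has non-zero vertex coefficients. Both properties persist nearby. Lemma \ref{lem:unique}(c) shows that $\Omega$ is not universal.

\medskip
(c) Call a subspace of $\cR(P)$ \emph{free} if its forms have no common factor and no vertex coefficient vanishes identically on it. A subspace is free if and only if it contains $a,b$ with $a+\ii b$ admissible. The ``if'' direction is clear. Conversely, in a free subspace choose $a$ with non-zero vertex coefficients, and then a small $b$ that is divisible by no irreducible factor of $a$.

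Let $\Omega$ be universal. For $F\subset\Omega$, put $\mathcal I_F=\{a\in\cR(P):a|_F=0\}$. Then $\mathcal I_\Omega=\{0\}$. Otherwise, adding a non-zero $a\in\mathcal I_\Omega$ to an admissible $X$ would preserve all samples. This would force $X\in\R a$, and hence $X=\overline X$, which is impossible.

Choose a maximal $F\subset\Omega$ such that $\mathcal I_F$ is free. For each $\omega\in\Omega\setminus F$, the space $\mathcal I_{F\cup\{\omega\}}$ is a hyperplane of $\mathcal I_F$ that is not free. It must be of one of two types:
\begin{itemize}
\item the kernel in $\mathcal I_F$ of a vertex coefficient;
\item the set of elements of $\mathcal I_F$ divisible by a certain irreducible form.
\end{itemize}
There are at most $2^{n-1}$ hyperplanes of the first type, since opposite vertices have conjugate coefficients. Distinct hyperplanes of the second type correspond to non-proportional irreducible forms.

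Put $\Delta=\sum_jn_j$. A non-zero form in $\cR(P)$ has at most $\Delta$ irreducible factors. If there are $\Delta+1$ distinct hyperplanes of the second type, their intersection is thus zero, and $\dim\mathcal I_F\le\Delta+1$. Otherwise there are at most $\Delta+2^{n-1}$ distinct hyperplanes in all, and their intersection is $\mathcal I_\Omega=\{0\}$. In either case
\[
d-|F|\le\dim\mathcal I_F\le\Delta+2^{n-1}.
\]

Since $\mathcal I_F$ is free, some admissible $X$ vanishes on $F$. If $|\Omega\setminus F|<2d-1$, there is $Y\in\cL(P)\setminus\R X$ with $X\wedge Y=0$ on $\Omega$. By Lemma \ref{lem:unique}(a) and (c), this contradicts universality. Hence $|\Omega|\ge(d-\Delta-2^{n-1})+(2d-1)$.
\end{proof}

\end{document}
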